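\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\fgrid}{f_{\min,\Delta(n,r)}}
\newcommand{\fmin}{f_{\min,\Delta_n}}
\newcommand{\fmax}{f_{\max,\Delta_n}}

\title{On the sharp convergence rate of grid search\\
for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error made when a polynomial of degree $d$ in $n$ variables is
minimized over the points with denominator $r$ of the standard simplex, rather
than over the whole simplex. De Klerk, Laurent, Sun and Vera
[{\em Optim. Lett.} 11(3), 597--608 (2017)] proved that this error is $O(1/r^2)$,
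with a constant that depends on the polynomial. We show that the worst-case error,
relative to the range of the polynomial, equals
$\min\{1,\ d^3/r,\ d^3\sqrt n/r^{3/2},\ d^4n/r^2\}$ up to absolute constant factors,
for all $n,d\ge 2$ and $r\ge1$. We also show that the best constant in the $1/r^2$
bound is $(1+o(1))\frac{n}{16}d^2\cot^2\frac{\pi}{2d}$ as $n\to\infty$, uniformly in $d$.
\end{abstract}

\section{Introduction}

Let $f$ be a real polynomial, and let $\fmin$ and $\fmax$ be its smallest and largest
values on the standard simplex
\[
\Delta_n=\Big\{x\in\R^n_+:\sum_{i=1}^n x_i=1\Big\}.
\]
Grid search approximates $\fmin$ by
\[
\fgrid=\min_{x\in\Delta(n,r)}f(x),\qquad\text{where }\
\Delta(n,r)=\{x\in\Delta_n: rx\in\oN^n\}.
\]
The error is usually measured against the range $R(f)=\fmax-\fmin$. Our subject is the
worst-case relative error
\[
\rho(n,d,r)=\sup_f\ \frac{\fgrid-\fmin}{R(f)},
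\]
where $f$ runs over the polynomials of degree at most $d$ that are not constant on
$\Delta_n$. The error vanishes if $n=1$ or $d=1$, so we assume $n,d\ge2$ throughout.

The first bounds did not involve $n$, and thus gave a polynomial-time approximation
scheme (PTAS) for fixed $d$. Bomze and De Klerk \cite{BK02} proved
$\rho(n,2,r)\le 1/r$, and De Klerk, Laurent and Parrilo treated arbitrary degree.

\begin{theorem}[{\cite[Theorem 1.3]{KLP06}}]\label{thmKLP}
For all $r\ge1$, one has
$\rho(n,d,r)\le\big(1-r^{\underline d}/r^d\big)\binom{2d-1}{d}d^d$, where
$r^{\underline d}=r(r-1)\cdots(r-d+1)$.
\end{theorem}

This bound has the form $d^{O(d)}/r$. Probabilistic proofs of the PTAS are given in
\cite{KLS15} and, recently, in \cite{BCCF}, again with constants $d^{O(d)}$.

If the constant may depend on $f$, then the convergence is faster. De Klerk, Laurent and
Sun \cite{KLSSIAM} showed that if $f$ has a global minimizer in $\Delta(n,q)$, then
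\begin{equation}\label{eqKLS}
\fgrid-\fmin\le \frac{q\,c_d}{r^2}R(f),\qquad c_d=(d-1)(d!-1)d^{2d-1}\binom{2d-1}{d};
\end{equation}
this value of $c_d$ is recorded in \cite{KLSV}. De Klerk, Laurent, Sun and Vera then
dispensed with rationality.

\begin{theorem}[{\cite[Sections 3 and 4]{KLSV}}]\label{thmKLSV}
Let $f=\sum_\alpha f_\alpha x^\alpha$ have degree $d$, and let $x^*$ be a global minimizer
of $f$ on $\Delta_n$, with support $I$ and smallest positive component $x^*_{\min}$.
\begin{itemize}
\item[(i)] For $r\ge1$,
$\displaystyle\ \fgrid-\fmin\le\frac{d(d-1)}{2r^2}\Big(1-\frac1{|I|}\Big)^2\sum_\alpha|f_\alpha|$.
\item[(ii)] For $0<\epsilon\le 2/3$ and $r\ge d/(\epsilon x^*_{\min})$,
$\displaystyle\ \fgrid-\fmin\le
\frac{(1+\epsilon)d^d\binom d2\binom{2d-1}{d}}{(x^*_{\min})^2\,r^2}R(f)$.
\end{itemize}
\end{theorem}

The constant in (i) can exceed $R(f)$ by a factor exponential in $d$. The constant in (ii)
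is superexponential in $d$, and it is unbounded even for fixed $n$ and $d$. Polynomial
dependence on the degree was obtained by Piazzon and Vianello \cite{PV}, who applied
Markov's inequality to uniform grids in convex bodies. For general bodies their estimate
is of first order in the mesh width.

In this paper we determine $\rho(n,d,r)$ up to absolute constants. Put
\[
\Phi(n,d,r)=\min\Big\{1,\ \frac{d^3}{r},\ \frac{d^3\sqrt n}{r^{3/2}},\ \frac{d^4n}{r^2}\Big\}.
\]

\begin{theorem}\label{thmA}
There is an absolute constant $c>0$ such that, for all $n,d\ge2$ and $r\ge1$,
\[
c\,\Phi(n,d,r)\le\rho(n,d,r)\le1300\,\Phi(n,d,r).
\]
\end{theorem}

Among the last three terms of $\Phi$, the first is smallest for $r\le n$, the second for
$n\le r\le nd^2$, and the third for $r\ge nd^2$. So the known rates $1/r$ and $1/r^2$ are
separated by a range with rate $1/r^{3/2}$. It also follows that, for $0<\epsilon<c$, the
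least denominator that guarantees relative error $\epsilon$ has order
$\min\{d^3/\epsilon,\ d^2n^{1/3}/\epsilon^{2/3},\ d^2\sqrt{n/\epsilon}\}$.

Our second result gives the best constant in the $1/r^2$ bound, asymptotically in $n$. Put
\[
\gamma_d=\frac{d^2}{4}\cot^2\frac{\pi}{2d}.
\]

\begin{theorem}\label{thmB}
There is an absolute constant $C$ such that, for all $n,d\ge2$,
\[
\frac{(n-1)\gamma_d}{4}\le\liminf_{r\to\infty}r^2\rho(n,d,r)\le\sup_{r\ge1}r^2\rho(n,d,r)
\le\frac{(n-1)\gamma_d}{4}\Big(1+C\sqrt{\frac{\ln n}{n}}\Big).
\]
\end{theorem}

For a given $f$, one may replace $n$ in both upper bounds by the support size $|I|$ of a
global minimizer, by restricting $f$ to the corresponding face. (If $|I|=1$, the error is zero.)

Two of our tools come from quantum query complexity. The first is Zhandry's argument for
small-range distributions \cite{Zha}, which we reproduce in Lemmas \ref{lemZ} and \ref{lemB}.
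It directly gives the bound $O(d^3/r)$, and we claim no novelty for that term of $\Phi$.
The second is the collision algorithm of Brassard, H{\o}yer and Tapp \cite{BHT}, which shows
that Zhandry's bound is tight in his setting. The polynomials in Section \ref{seclow} are
modelled on this algorithm combined with amplitude amplification \cite{BHMT}; see \cite{She}
for other explicit polynomials that play the role of quantum algorithms. Our contributions
are the matching bounds for $r\ge n$ and Theorem \ref{thmB}. The proofs use no quantum computing.

\subsection*{Notation}
We write $\oN=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ are the unit
vectors. For $a\in\oN^n$, let $|a|=\sum_ia_i$. For $S\subseteq[n]$, let
$x(S)=\sum_{i\in S}x_i$ and $x^S=\prod_{i\in S}x_i$. We set $\|g\|=\max_{x\in\Delta_n}|g(x)|$,
and $\partial_vg=v^T\nabla g$ for a fixed vector $v$. The Chebyshev polynomials are defined
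by $T_d(\cos\theta)=\cos d\theta$. From now on, all constants implied by $O(\cdot)$ are absolute.

\section{Preliminary results}

We will use the inequality of the Markov brothers (see, e.g., \cite[Chapter 5]{BE}): if $p$
is a univariate polynomial of degree at most $d$ and $1\le k\le d$, then
\begin{equation}\label{eqMarkov}
\max_{[0,1]}|p^{(k)}|\le
2^k\,\frac{d^2(d^2-1^2)\cdots(d^2-(k-1)^2)}{1\cdot3\cdots(2k-1)}\,\max_{[0,1]}|p|.
\end{equation}

\begin{lemma}\label{lemder}
If $g$ has degree at most $d$ and $y,z\in\Delta_n$, then
$\|\partial_{y-z}^kg\|\le(4d^2)^k\|g\|$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Fix $x\in\Delta_n$. Applying \eqref{eqMarkov} to $t\mapsto g(x+t(y-x))$ gives
$|(y-x)^T\nabla g(x)|\le2d^2\|g\|$, and the same holds for $z$. Subtracting gives the case
$k=1$, and the general case follows by iteration.
\end{proof}

The next lemma bounds the cost of completing a partial rounding. We place one unit of mass
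at a time, as in Lindeberg's replacement method.

\begin{lemma}\label{lemround}
Let $f$ have degree at most $d$, let $y\in\Delta_n$, and let $a\in\oN^n$ and $m\in\oN$
satisfy $|a|+m=r$. Then
\[
\fgrid\le f\Big(\frac{a+my}{r}\Big)+\frac{2d^2(d^2-1)}{3}\,\frac{m}{r^2}\,R(f).
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. For $m\ge1$, choose $w\in\Delta_n$ with
$a+(m-1)y=(r-1)w$, and put
\[
\psi(t)=\sum_{i=1}^ny_if\big((1-t)w+te_i\big)-f\big((1-t)w+ty\big).
\]
Then $\deg\psi\le d$, $\psi(0)=\psi'(0)=0$, and $|\psi|\le R(f)$ on $[0,1]$. Taylor's theorem
and \eqref{eqMarkov} give $\psi(1/r)\le\delta$, where $\delta=\frac23d^2(d^2-1)R(f)/r^2$.
Hence some $i\in[n]$ satisfies
\[
f\Big(\frac{a+e_i+(m-1)y}{r}\Big)\le f\Big(\frac{a+my}{r}\Big)+\delta.
\]
Now apply the induction hypothesis to $a+e_i$ and $m-1$.
\end{proof}

Apart from the value of the constant, the following lemma is due to Zhandry \cite{Zha}.
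We include a proof for completeness.

\begin{lemma}\label{lemZ}
Let $K\ge1$, and let $p$ be a univariate polynomial of degree at most $K$ with $|p(1/j)|\le1$
for all integers $j\ge1$. Then $|p(1/m)-p(0)|\le27K^3/m$ for all integers $m\ge1$.
\end{lemma}

\begin{proof}
By continuity, $|p(0)|\le1$. Put $N=4K^3$. If $m<N$, then $|p(1/m)-p(0)|\le2\le8K^3/m$, so
assume $m\ge N$. The polynomial $q(t)=(p(t)-p(0))/t$ has degree less than $K$, and
$|q(1/j)|\le2j$.

For $\ell\in[K]$, put $a_\ell=N/\ell^2$ and $j_\ell=\lfloor a_\ell\rfloor\in[N]$.
Fix $\ell$. For $i\in[K]\setminus\{\ell\}$ we have
\[
u_i:=\frac1{|a_i-a_\ell|}=\frac{\ell^2}{N}\cdot\frac{i^2}{|i^2-\ell^2|}
\le\frac{\ell^2K}{N}=\frac{\ell^2}{4K^2}\le\frac14.
\]
In particular, the nodes $1/j_1,\dots,1/j_K$ are distinct. Let $L_\ell$ be their Lagrange
basis polynomials. Since $0<1/m\le1/j_i$ for every $i$,
\[
|L_\ell(1/m)|\le\prod_{i\ne\ell}\frac{j_\ell}{|j_i-j_\ell|}
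\le\prod_{i\ne\ell}\frac{a_\ell}{|a_i-a_\ell|-1}
=\prod_{i\ne\ell}\frac{i^2}{|i^2-\ell^2|}\ \prod_{i\ne\ell}\frac1{1-u_i}.
\]
The last product is at most $\exp(2\sum_iu_i)\le\exp(\ell^2/(2K))$. The one before it equals
\[
\frac{2(K!)^2}{(K-\ell)!\,(K+\ell)!}=2\prod_{i=1}^{\ell}\Big(1-\frac{\ell}{K+i}\Big)
\le2\exp\Big(-\frac{\ell^2}{2K}\Big).
\]
Thus $|L_\ell(1/m)|\le2$, and $|q(1/m)|\le\sum_\ell4j_\ell\le4N\pi^2/6<27K^3$.
\end{proof}

For $y\in\Delta_n$, let $Y_1,\dots,Y_m$ be independent random vectors with $\PP(Y_j=e_i)=y_i$.
As in \cite{KLS15}, we write the Bernstein approximation of $g$ as
$B_mg(y)=\E\,g((Y_1+\dots+Y_m)/m)$. It is an average of values of $g$ on $\Delta(n,m)$.

\begin{lemma}\label{lemB}
If $g$ has degree at most $K$, where $K\ge1$, then $\|B_mg-g\|\le27K^3\|g\|/m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Fix $y\in\Delta_n$, and first let $g=x_{i_1}\cdots x_{i_k}$ with $k\le K$. Then
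\[
B_mg(y)=\frac1{m^k}\sum_{j_1,\dots,j_k\in[m]}\E\big[(Y_{j_1})_{i_1}\cdots(Y_{j_k})_{i_k}\big]
=\sum_{\mathcal P}b_{\mathcal P}\,\frac{m^{\underline{|\mathcal P|}}}{m^k}.
\]
Here $\mathcal P$ is the partition of $[k]$ that records which of $j_1,\dots,j_k$ coincide,
$|\mathcal P|$ is its number of blocks, and $b_{\mathcal P}$ does not depend on $m$. Each
quotient on the right is a polynomial in $1/m$ of degree at most $k$. Its constant term is $0$
unless $\mathcal P$ consists of singletons. In that case the constant term is $1$ and
$b_{\mathcal P}=g(y)$.

By linearity, for every $g$ of degree at most $K$ there is a polynomial $p$ of degree at most
$K$ with $p(0)=g(y)$ and $p(1/m)=B_mg(y)$ for all $m\ge1$. Since $|B_mg(y)|\le\|g\|$, the claim
follows from Lemma \ref{lemZ}.
\end{proof}

\section{Upper bounds in terms of the support of a global minimizer}

We now prove the upper bound of Theorem \ref{thmA} in a more precise form. The idea is to round
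only the fractional parts of $rx^*$. This takes place in a copy of $\Delta_n$ shrunk by a factor
$\mu<|I|/r$, on which $f$ is close to a polynomial of degree about $d\sqrt\mu$.

\begin{theorem}\label{thmsupp}
Let $f$ have degree at most $d$, and let $x^*$ be a global minimizer of $f$ on $\Delta_n$ with
support $I$. For $r\ge1$, put $m=r-\sum_i\lfloor rx_i^*\rfloor$. Then $m\le\min\{|I|-1,r\}$ and
\[
\fgrid-\fmin\le\min\Big\{\frac{2d^2(d^2-1)}{3}\,\frac m{r^2},\ \
1300\,\frac{d^3\sqrt m}{r^{3/2}}\Big\}\,R(f).
\]
\end{theorem}

\begin{proof}
Clearly $m\le r$. The integer $m$ is the sum of the fractional parts of $rx_i^*$ for $i\in I$,
so $m\le|I|-1$. We may assume $m\ge1$ and $R(f)>0$. Put $a_i=\lfloor rx_i^*\rfloor$ and
$y=(rx^*-a)/m\in\Delta_n$. Then $x^*=(a+my)/r$, and Lemma \ref{lemround} gives the first bound.

Put $\mu=m/r$ and $D=d\sqrt\mu$. The second bound equals $1300D^3R(f)/m$, while the first is at
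most $D^4R(f)/m$. So we may assume $D\ge1$. After shifting and scaling $f$, we may also assume
$\|f\|=1$ and $R(f)=2$. Choose $z\in\Delta_n$ with $a=(r-m)z$, and define
\[
g(v)=f\Big(\frac{a+mv}{r}\Big)=f\big(z+\mu(v-z)\big).
\]
Then $\|g\|\le1$ and $g(y)=\fmin$. If $v\in\Delta(n,m)$, then $(a+mv)/r\in\Delta(n,r)$. Therefore
\begin{equation}\label{eqred}
\fgrid-\fmin\le B_mg(y)-g(y).
\end{equation}

Let $\phi_v(t)=f(z+t(v-z))$. Then $g=\sum_{k=0}^dg_k$, where $g_k(v)=\mu^k\phi_v^{(k)}(0)/k!$ is a
polynomial in $v$ of degree at most $k$. For $v\in\Delta_n$ we have $|\phi_v|\le1$ on $[0,1]$.
Hence, for $k\ge1$, \eqref{eqMarkov} gives
\[
\|g_k\|\le\frac{(2\mu d^2)^k}{k!\cdot1\cdot3\cdots(2k-1)}=\frac{(2D)^{2k}}{(2k)!}
\le\Big(\frac{\mathrm eD}{k}\Big)^{2k}.
\]
Put $K=\lfloor4D\rfloor\ge4$. For $k>K$ we get $\|g_k\|\le(\mathrm e/4)^{2k}\le2^{-k}$. So the
polynomial $h=g-\sum_{k>K}g_k$ has degree at most $K$, and $\|h\|\le17/16$. We apply
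Lemma \ref{lemB} to $h$ and to each $g_k$ with $k>K$. Since $\sum_{k\ge1}k^32^{-k}=26$ and $D\ge1$,
this gives
\[
\|B_mg-g\|\le\frac{27}{m}\Big(\frac{17}{16}(4D)^3+26\Big)\le\frac{2538\,D^3}{m}
\le\frac{1300\,D^3}{m}R(f).
\]
In view of \eqref{eqred}, the second bound follows.
\end{proof}

Since $m\le\min\{n,r\}$ and $\rho(n,d,r)\le1$, we obtain $\rho(n,d,r)\le1300\,\Phi(n,d,r)$.

\section{Matching lower bounds}\label{seclow}

Any $s$ nonzero components of a grid point sum to at least $s/r$. We construct bounded polynomials
that detect a violation of this property. The building block is the Fej\'er kernel: for an integer
$M\ge1$, let
\[
W_M(t)=\frac{1-T_M(1-2t)}{2t},\qquad\text{so that}\qquad
W_M(\sin^2\theta)=\frac{\sin^2M\theta}{\sin^2\theta}.
\]
This is a polynomial of degree $M-1$, and it satisfies
\begin{align}
&0\le W_M(t)\le M^2\ \text{ and }\ tW_M(t)\le1 &&\text{for }0\le t\le1,\label{eqW1}\\
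&W_M(t)\ge4M^2/\pi^2 &&\text{for }0\le t\le1/M^2.\label{eqW2}
\end{align}
To see \eqref{eqW2}, write $t=\sin^2\theta$ with $0\le\theta\le\pi/2$. Then
$M\theta\le\frac\pi2M\sin\theta\le\frac\pi2$, and thus
$\sin M\theta\ge\frac2\pi M\theta\ge\frac2\pi M\sin\theta$.

\begin{lemma}\label{lemlow}
Let $k,s,L,M$ be positive integers with
\[
k\le\min\{n-1,r\},\qquad s^2\le k,\qquad sM^2\le r,\qquad sL+M\le d.
\]
Then, for $0<\tau\le k/(2r)$,
\[
\rho(n,d,r)\ge\frac{sM^2}{2\pi^2r}\big(\tau W_L(\tau)\big)^s.
\]
\end{lemma}

\begin{proof}
Write $\sigma=x_1+\dots+x_k$ and $q(t)=(t-s/r)W_M(t)$, and define
\[
f(x)=\sum_{S\subseteq[k],\ |S|=s}\omega_S(x)\,q(x(S)),\qquad\text{where }\
\omega_S(x)=s!\,x^S\,W_L(\sigma)^s.
\]
The degree of $f$ is at most $sL+M\le d$. On $\Delta_n$ the weights $\omega_S$ are nonnegative, and
$\sum_S\omega_S\le(\sigma W_L(\sigma))^s\le1$. By \eqref{eqW1}, we have $-1\le-sM^2/r\le q\le1$ on
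$[0,1]$. Hence $R(f)\le2$.

If $x\in\Delta(n,r)$ and $\omega_S(x)\ne0$, then $x(S)\ge s/r$, and so $q(x(S))\ge0$.
Thus $\fgrid\ge0$.

Now consider $\hat x=\frac\tau k(e_1+\dots+e_k)+(1-\tau)e_n\in\Delta_n$. Every set $S$ in the sum has
$\hat x(S)\le s/(2r)\le1/M^2$, so \eqref{eqW2} gives $q(\hat x(S))\le-2sM^2/(\pi^2r)$. Moreover,
\[
\sum_S\omega_S(\hat x)=\frac{k^{\underline s}}{k^s}\big(\tau W_L(\tau)\big)^s
\qquad\text{and}\qquad\frac{k^{\underline s}}{k^s}\ge1-\frac{s(s-1)}{2k}\ge\frac12.
\]
Therefore $\fmin\le f(\hat x)\le-\frac{sM^2}{\pi^2r}(\tau W_L(\tau))^s$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmA}]
Put $k=\min\{n-1,r\}$ and $D=d\sqrt{k/r}$. Either $k=r$ or $k\ge n/2$, and in both cases
\begin{equation}\label{eqPhi}
\Phi(n,d,r)\le2\min\Big\{1,\ \frac{d^3\sqrt k}{r^{3/2}},\ \frac{d^4k}{r^2}\Big\}.
\end{equation}
Below we repeatedly use that $\lfloor u\rfloor\ge u/2$ for $u\ge1$.

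Suppose first that $D\ge8$. Choose
\[
L=\Big\lceil\pi\sqrt{\tfrac{r}{2k}}\Big\rceil,\qquad\tau=\sin^2\frac{\pi}{2L},\qquad
s=\Big\lfloor\min\Big\{\frac D8,\sqrt k\Big\}\Big\rfloor,\qquad
M=\Big\lfloor\min\Big\{\frac d2,\sqrt{\frac rs}\Big\}\Big\rfloor.
\]
Then $\tau\le\pi^2/(4L^2)\le k/(2r)$ and $\tau W_L(\tau)=1$. We have $1\le s\le r$, so $M\ge1$.
Also $L\le4\sqrt{r/k}$, so $sL\le d/2$. Thus the hypotheses of Lemma \ref{lemlow} hold, and
\[
\rho(n,d,r)\ge\frac{sM^2}{2\pi^2r}\ge\frac1{8\pi^2}\min\Big\{\frac{sd^2}{4r},1\Big\}.
\]
If $D/8>\sqrt k$, then $d^2>64r$ and the last minimum equals $1$. Otherwise $s\ge D/16$.
In both cases,
\[
\rho(n,d,r)\ge\frac1{512\pi^2}\min\Big\{\frac{d^3\sqrt k}{r^{3/2}},1\Big\}.
\]

Suppose next that $D<8$, that is, $\sqrt{r/k}>d/8$. Choose
\[
s=1,\qquad\tau=\frac k{2r},\qquad
L=M=\Big\lfloor\min\Big\{\frac d2,\sqrt{\frac rk}\Big\}\Big\rfloor\ge\frac d{16}.
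\]
The hypotheses of Lemma \ref{lemlow} hold again, and $\tau\le1/L^2$. Using \eqref{eqW2}, we get
\[
\rho(n,d,r)\ge\frac{L^2}{2\pi^2r}\cdot\frac k{2r}\cdot\frac{4L^2}{\pi^2}
\ge\frac1{(16\pi)^4}\,\frac{d^4k}{r^2}.
\]
By \eqref{eqPhi}, the theorem holds with $c=\frac12(16\pi)^{-4}$.
\end{proof}

\section{The best constant in the $1/r^2$ bound}

This section is devoted to Theorem \ref{thmB}. Since $u\le\tan u\le4u/\pi$ on $[0,\pi/4]$, we have
\begin{equation}\label{eqgamma}
d^4/16\le\gamma_d\le d^4/\pi^2.
\end{equation}
We first show, by the classical alternation argument, that $\gamma_d$ is the value of a univariate
extremal problem.

\begin{lemma}\label{lemext}
Among the polynomials $q$ of degree at most $d-2$ with $0\le t^2q(t)\le1$ on $[0,1]$, the largest
value of $q(0)$ is $\gamma_d$.
\end{lemma}

\begin{proof}
Put $\xi=\cos(\pi/d)$ and $\ell(t)=\xi-(1+\xi)t$, so that $\ell([0,1])=[-1,\xi]$. We have
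$T_d(\xi)=-1$ and $T_d'(\xi)=0$. The equation $(1-u^2)T_d''-uT_d'+d^2T_d=0$ then gives
$T_d''(\xi)=d^2/(1-\xi^2)$. Hence $\frac12(1+T_d(\ell(t)))=t^2Q(t)$ for an admissible polynomial
$Q$, and
\[
Q(0)=\frac{(1+\xi)^2}{4}\cdot\frac{d^2}{1-\xi^2}=\gamma_d.
\]
Define $0<t_2<\dots<t_d=1$ by $\ell(t_j)=\cos(j\pi/d)$. Then $t_j^2Q(t_j)$ equals $1$ for even $j$
and $0$ for odd $j$. For admissible $q$, interpolation gives $q(0)=\sum_{j=2}^d\lambda_jq(t_j)$,
where $\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$ has sign $(-1)^j$. Thus
$\lambda_jq(t_j)\le\lambda_jQ(t_j)$ for each $j$, and $q(0)\le Q(0)$.
\end{proof}

For the upper bound we hold back a small amount of mass and round the coordinates independently.
The mass held back absorbs the fluctuation of the sum. We need Hoeffding's inequality in its
maximal form \cite[Section 2]{Hoe}: if $\zeta_1,\dots,\zeta_n$ are independent, have mean zero, and
each takes values in an interval of length one, then, for $\lambda>0$,
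\begin{equation}\label{eqHoe}
\PP\Big(\max_{j\le n}|\zeta_1+\dots+\zeta_j|\ge\lambda\Big)\le2\exp(-2\lambda^2/n).
\end{equation}

\begin{lemma}\label{lemmart}
Put $b=\lceil\sqrt{n\ln n}\,\rceil+1$. For all $r\ge b$,
\[
r^2\rho(n,d,r)\le\frac{n^2}{4(n-1)}(\gamma_d+\eta)+\frac43\,b\,d^4,\qquad\text{where }\
\eta=\frac{16nd^8}{r^2}+\frac{8d^4}{n}+\frac{11d^6}{r}.
\]
\end{lemma}

\begin{proof}
Let $f$ have degree at most $d$, normalized so that $\fmin=0$ and $\fmax=1$. Let $x^*$ be a global
minimizer with support $I$. Put $D_j=\partial_{e_j-x^*}$ and $h_j=\frac12D_j^2f$. By
Lemma \ref{lemder}, $\|h_j\|\le8d^4$ and $\|D_j^3f\|\le64d^6$.

For $j\in I$, the point $x^*+t(e_j-x^*)$ lies in $\Delta_n$ for $t\in[0,1]$ and also for small
negative $t$. So $t\mapsto f(x^*+t(e_j-x^*))$ vanishes at $0$ together with its derivative, and
Lemma \ref{lemext} gives
\begin{equation}\label{eqhj}
h_j(x^*)\le\gamma_d\qquad(j\in I).
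\end{equation}

\emph{The rounding.} Let $N_1,\dots,N_n$ be independent, where $N_j$ has mean $(r-b)x_j^*$ and is
equal to the floor or the ceiling of this number. Put $\zeta_j=N_j-(r-b)x_j^*$ and
$S_j=\zeta_1+\dots+\zeta_j$. Then $\E\zeta_j=0$ and $\E|\zeta_j|^3\le\E\zeta_j^2\le1/4$, and
$\zeta_j=0$ for $j\notin I$. Let $A_j$ be the event that $|S_i|\le b-1$ for all $i\le j$, so that
$A_0$ is the sure event. By \eqref{eqHoe},
\begin{equation}\label{eqA}
\PP(A_j)\ge1-2/n^2\ge1-1/n\qquad(0\le j\le n).
\end{equation}
Define $X_0=x^*$ and
\[
X_j=X_{j-1}+\mathbf 1_{A_{j-1}}\frac{\zeta_j}{r}(e_j-x^*)\qquad(j\in[n]).
\]
The components of $X_j$ sum to $1$. On $A_{j-1}$ we have $|S_j|\le b$ and
\begin{equation}\label{eqX}
rX_j=\sum_{i\le j}N_ie_i+\sum_{i>j}(r-b)x_i^*e_i+(b-S_j)x^*\ge0.
\end{equation}
Outside $A_{j-1}$ we have $X_j=X_{j-1}$. So every $X_j$ lies in $\Delta_n$.

\emph{A rough estimate.} The variable $\zeta_j$ is independent of $(\mathbf 1_{A_{j-1}},X_{j-1})$.
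Therefore, when a polynomial $g$ of degree at most $d$ is expanded along the segment
$[X_{j-1},X_j]\subseteq\Delta_n$, the linear term has mean zero. By Lemma \ref{lemder},
\[
|\E g(X_j)-\E g(X_{j-1})|\le\frac{\E\zeta_j^2}{2r^2}\|D_j^2g\|\le\frac{2d^4}{r^2}\|g\|.
\]
Hence $|\E g(X_i)-g(x^*)|\le2nd^4\|g\|/r^2$ for all $i\le n$. Taking $g=h_j$ and using
\eqref{eqhj} and \eqref{eqA}, we find
\begin{equation}\label{eqEh}
\E\big[\mathbf 1_{A_{j-1}}h_j(X_{j-1})\big]\le\E h_j(X_{j-1})+\frac{8d^4}{n}
\le\gamma_d+\frac{16nd^8}{r^2}+\frac{8d^4}{n}\qquad(j\in I).
\end{equation}

\emph{The refined estimate.} We expand $f$ to one more order. For $j\in I$, \eqref{eqEh} gives
\[
\E f(X_j)-\E f(X_{j-1})\le\frac{\E\zeta_j^2}{r^2}\,\E\big[\mathbf 1_{A_{j-1}}h_j(X_{j-1})\big]
+\frac{\E|\zeta_j|^3}{6r^3}\,64d^6\le\frac{\gamma_d+\eta}{4r^2}.
\]
For $j\notin I$ the left-hand side is zero. Thus $\E f(X_n)\le n(\gamma_d+\eta)/(4r^2)$. Since
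$f\ge0$ on $\Delta_n$, \eqref{eqA} shows that some outcome in $A_n$ satisfies
\[
f(X_n)\le\frac{n}{n-1}\cdot\frac{n(\gamma_d+\eta)}{4r^2}.
\]
For this outcome, \eqref{eqX} reads $rX_n=N+mx^*$, where $N=(N_1,\dots,N_n)\in\oN^n$ and
$m=b-S_n=r-|N|$ is an integer between $0$ and $2b$. Lemma \ref{lemround} now gives
$\fgrid\le f(X_n)+\frac43bd^4/r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
For the lower bound, let $Q$ attain the maximum in Lemma \ref{lemext}, and note that $Q\ge0$ on
$[0,1]$. Write $\sigma=x_1+\dots+x_{n-1}$, and consider the polynomial
\[
f(x)=Q(\sigma)\sum_{i=1}^{n-1}x_i\Big(x_i-\frac1r\Big)
\]
of degree at most $d$. It is nonnegative on $\Delta(n,r)$. On $\Delta_n$ it satisfies
$-\frac1r\max_{[0,1]}Q\le f\le\sigma^2Q(\sigma)\le1$. For $r\ge n$, we evaluate $f$ at the point of
$\Delta_n$ with $x_1=\dots=x_{n-1}=1/(2r)$, and obtain
\[
r^2\rho(n,d,r)\ge\frac{n-1}{4}\cdot\frac{Q\big(\frac{n-1}{2r}\big)}{1+\frac1r\max_{[0,1]}Q}.
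\]
The right-hand side tends to $(n-1)\gamma_d/4$ as $r\to\infty$.

For the upper bound, by \eqref{eqgamma} it is enough to show that, for all $r\ge1$,
\begin{equation}\label{eqgoal}
r^2\rho(n,d,r)\le\frac{n\gamma_d}{4}+O\big(d^4\sqrt{n\ln n}\big).
\end{equation}
Let $b$ be as in Lemma \ref{lemmart}, and put $\kappa=(64\cdot1300)^{-2}$. There are three cases.

If $r<b$, the first bound of Theorem \ref{thmsupp}, with $m\le r$, gives $r^2\rho(n,d,r)\le bd^4$.

If $r\le\kappa nd^2$, the second bound of Theorem \ref{thmsupp}, with $m\le n$, gives
\[
r^2\rho(n,d,r)\le1300\,d^3\sqrt{nr}\le nd^4/64\le n\gamma_d/4.
\]

If $r\ge b$ and $r>\kappa nd^2$, then Lemma \ref{lemmart} applies with $\eta=O(d^4/n)$. Since
$n^2/(n-1)\le n+2$, it gives $r^2\rho(n,d,r)\le n\gamma_d/4+O(bd^4)$.

So \eqref{eqgoal} holds in every case.
\end{proof}

\section{Comparison of bounds}

Table \ref{tab} lists the bounds on the relative error. By Theorem \ref{thmsupp}, every $f$ of
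degree at most $d$ satisfies
\begin{equation}\label{eqexplicit}
\fgrid-\fmin\le\frac{2d^2(d^2-1)}{3}\,\frac{|I|-1}{r^2}\,R(f)\qquad\text{for all }r\ge1.
\end{equation}
This implies both \eqref{eqKLS} and Theorem \ref{thmKLSV}(ii). Indeed, $|I|\le1/x^*_{\min}$, and
$1/x^*_{\min}\le q$ when $x^*\in\Delta(n,q)$. Moreover, $\frac23d^2(d^2-1)$ is smaller than both
$c_d$ and $d^d\binom d2\binom{2d-1}{d}$ for every $d\ge2$.

\begin{table}[ht]
\centering
\caption{Upper bounds on $(\fgrid-\fmin)/R(f)$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|}\hline
Result & Bound & Comment\\ \hline
Thm.~\ref{thmKLP} & $d^{O(d)}/r$ & all $r$\\ \hline
Eq.~\eqref{eqKLS} & $d^{O(d)}q/r^2$ & needs a minimizer in $\Delta(n,q)$\\ \hline
Thm.~\ref{thmKLSV}(ii) & $d^{O(d)}/(x^*_{\min}r)^2$ & needs $r\ge3d/(2x^*_{\min})$\\ \hline
Thm.~\ref{thmA} & $1300\,\Phi(|I|,d,r)$ & all $r$; sharp up to a constant\\ \hline
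Thm.~\ref{thmB} & $(1+o(1))\,|I|\gamma_d/(4r^2)$ & all $r$; best constant as $|I|\to\infty$\\ \hline
\end{tabular}
\end{table}

Theorem \ref{thmKLSV}(i) is stated in terms of the coefficients, so it is not directly comparable
with \eqref{eqexplicit}. It can be exponentially weaker: for even $d$, the polynomial $T_d(2x_1-1)$
has range $2$, has no minimizer at a vertex, and has $\sum_\alpha|f_\alpha|=T_d(3)\ge5^d/2$.
It can also be stronger, when the coefficients are small. For that situation, replacing the nearest
grid point in the proof of \cite{KLSV} by an unbiased random one gives the following refinement.

\begin{proposition}\label{propcoef}
For every polynomial $f=\sum_\alpha f_\alpha x^\alpha$ and all $r\ge1$,
\[
\fgrid-\fmin\le\frac1{8r^2}\sum_\alpha|\alpha|(|\alpha|-1)|f_\alpha|,
\]
and the constant $1/8$ is best possible.
\end{proposition}

\begin{proof}
Let $x^*$ be a global minimizer. It lies in the polytope of points $x$ with $\sum_ix_i=1$ and
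$\lfloor rx_i^*\rfloor\le rx_i\le\lceil rx_i^*\rceil$ for all $i$. At a vertex of this polytope, at
least $n-1$ of the numbers $rx_i$ are integers, and hence all of them are. So there is a random
vector $h$ with $x^*+h\in\Delta(n,r)$ and $\E h=0$, such that each $h_i$ ranges over an interval of
length at most $1/r$. Then $\E h_i^2\le1/(4r^2)$, and $\E|h_ih_j|\le1/(4r^2)$ by the Cauchy--Schwarz
inequality. On $\Delta_n$ we have
$|\nabla^2f_{i,j}|\le H_{ij}:=\sum_\alpha|f_\alpha|\alpha_i(\alpha_j-\delta_{ij})$. Taylor's theorem gives
\[
\E f(x^*+h)-f(x^*)\le\frac1{8r^2}\sum_{i,j}H_{ij}
=\frac1{8r^2}\sum_\alpha|\alpha|(|\alpha|-1)|f_\alpha|.
\]
The bound is attained by $f=x_1^2-x_1/r$.
\end{proof}

Since $(1-1/|I|)^2\ge1/4$ for $|I|\ge2$, Proposition \ref{propcoef} implies Theorem \ref{thmKLSV}(i).

\end{document}
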